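\documentclass[12pt]{article}
\usepackage{fullpage,times,booktabs,amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{{\rm E}}
\newcommand{\N}{{\rm N}}
\newcommand{\kl}{{\rm kl}}
\newcommand{\Kn}{K_{\rm n}}
\newcommand{\Kw}{K_{\rm w}}
\newcommand{\Kc}{K_{\rm c}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}

\begin{document}

\title{Using Direct Questions to Estimate Sensitive Behavior Prevalence Without Exposing Those Who Withhold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
List experiments and randomized response learn about a sensitive behavior through answers that are partly incriminating, and they assume that respondents give those answers anyway. We show that if some people will admit the behavior when asked directly, almost nothing needs to be learned about anyone else. We construct a sequential survey that estimates prevalence at the root-$n$ rate although, apart from answers to the direct question, the whole survey reveals only $O(\log n)$ information about who engages in the behavior. Standard designs must reveal an amount of order $n$. We find the smallest possible asymptotic variance and the smallest possible coefficient of $\log n$ among all sequential surveys, and our survey attains both. The construction also weakens the No Liars assumption. When misreporting is bounded in proportion to how revealing a question is, standard designs do not identify prevalence at all. Ours attains the minimax rate, and remains root-$n$ consistent up to the exact level of misreporting at which every survey fails.
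\end{abstract}

\section{Introduction}

Many people will not tell an interviewer that they use drugs, sell their votes or hold a prejudice. Randomized response (Warner 1965) and the list experiment (Miller 1984) address this problem by mixing the sensitive answer with noise. Both are costly in precision: Blair, Coppock, and Moor (2020) put the variance of a typical list experiment at about fourteen times that of a direct question. Both also leave some answers more incriminating than others, so that respondents still have a reason to lie. The two difficulties appear to be linked. An answer that says nothing about the person who gives it would seem to say nothing about the population.

Aronow, Coppock, Crawford, and Green (2015) observed that direct questions remain useful in this setting. If nobody confesses falsely, the population consists of \emph{non-carriers}, who do not engage in the behavior, \emph{confessors}, who engage and say so, and \emph{withholders}, who engage and deny it. They put the direct question to every subject, use the list experiment among those who deny, and obtain a constant-factor reduction in variance. We ask how much the direct question is worth when it is used in the best possible way.

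The idea is as follows. Let $\mu$ be the prevalence, and let $p$ be the share of carriers (confessors and withholders) who confess. Every subject answers the direct question on a sealed card. In one part of the sample the cards are opened, which estimates $\mu p$. In the other part they are never opened. Instead, carriers repeat what they wrote, and non-carriers report a private spinner that shows ``Yes'' with probability $q$. When $q=p$, carriers and non-carriers say ``Yes'' equally often, so the answer is independent of the behavior. The researcher can find this setting, because it is the only one at which the share of ``Yes'' answers equals $q$. Having found $p$, she divides to obtain $\mu$. As with a pair of scales, the measurement is read from the setting at which nothing moves, and we call the result the \emph{balance design}.

Since $p$ is unknown, some information leaks while the spinner is being tuned. We show that the total over all $n$ subjects can be held to
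\[ \Lambda\log n\,(1+o(1)),\qquad \Lambda=\frac{1-\mu}{2\mu}, \]
while the estimator has variance $(V+o(1))/n$, where
\begin{equation}\label{V}
V=\frac{1}{p^2}\left(\sqrt{\mu p(1-\mu p)}+\sqrt{p(1-p)}\right)^2 .
\end{equation}
Neither constant can be improved. No survey with leakage $o(n)$ has smaller asymptotic variance, and no survey with mean squared error $O(1/n)$ has a smaller coefficient of $\log n$. By contrast, a survey that records everyone's direct answer must leak an amount of order $n$ to reach the same rate. We then allow subjects to misreport in proportion to what their answers reveal. Any positive allowance destroys identification in the standard designs, whereas the balance design remains root-$n$ consistent whenever consistent estimation is possible.

Earlier work on list experiments relaxes No Liars by modeling particular kinds of misreporting (Blair and Imai 2012), by settling for bounds (Li 2019), or by replacing the list with several conditionally independent questions (An and Liu 2020). Eady (2017) uses direct and list questions together to model who withholds. In randomized response, Lanke (1976) and Leysieffer and Warner (1976) measure protection by the change in the interviewer's beliefs, and Ljungqvist (1993) and Blume, Lai, and Lim (2019) connect that change to the incentive to lie. We follow them in both respects. The cost of local differential privacy is well understood (Duchi, Jordan, and Wainwright 2018; Steinberger 2024), and Avent, Dubey, and Korolova (2020) obtain constant-factor gains from respondents who opt in to trusting the researcher.

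Our question is closest in form to the cheater detection model of Clark and Desharnais (1998), in which some subjects say ``No'' whatever the randomizer shows, and to Mangat's (1994) design, in which only non-carriers randomize. Optional randomized response (Gupta, Gupta, and Singh 2002) also treats willing and unwilling subjects differently, and van den Hout, B\"ockenholt, and van der Heijden (2010) pair a randomized sample with a direct one. That a signal can be independent of one variable and informative about a related one is the subject of work on perfect privacy (Calmon, Makhdoumi, and M\'edard 2015; Strack and Yang 2024). There the joint distribution is known, whereas here it is what we want to estimate. We tune the spinner by the method of Robbins and Monro (1951), whose logarithmic cumulative cost was studied by Lai and Robbins (1979). Keskin and Zeevi (2014) use the van Trees inequality to bound a cumulative cost of learning from below, as we do.

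Our contribution is to show that voluntary confessions remove the usual trade-off between protection and precision, and to determine the limits that take its place. The lower bounds cover every way of combining direct, list and randomized questions. We close with an illustration based on the estimates of Aronow et al.\ and a discussion of what the design assumes.

\section{Setting and Identification}

Subjects $i=1,\dots,n$ are interviewed once each, in order. Let $X_i$ indicate the sensitive behavior. Let $Y_i$ be the answer to the direct question, written down before the subject learns whether it will be read. Put $\mu=\Pr[X_i=1]$, $p=\Pr[Y_i=1\mid X_i=1]$ and $\theta=(\mu,p)$.

\begin{assumption}[Monotonicity]
$Y_i\le X_i$. The shares of non-carriers, withholders and confessors are therefore $a=1-\mu$, $b=\mu(1-p)$ and $c=\mu p$.
\end{assumption}

\begin{assumption}[Treatment Independence]
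The pairs $(X_i,Y_i)$ are i.i.d., and each is independent of the earlier interviews and of the researcher's random numbers.
\end{assumption}

\begin{assumption}[Non-degeneracy]
$\theta\in\Theta=(\delta,1-\delta)^2$ for a known $\delta\in(0,1/2)$, which may be arbitrarily small.
\end{assumption}

The \emph{record} $R$ of an interview is everything the interviewer sees, including any treatment assignment. A \emph{questionnaire} is a triple $K=(\Kn,\Kw,\Kc)$ of distributions on a finite set of records, giving the law of $R$ for non-carriers, withholders and confessors who follow the instructions. Any branching sequence of direct, list and randomized questions has this form. We let the researcher know $K$. For a list experiment this means knowing the distribution of the control items in each class, a concession that only strengthens our lower bounds.

A \emph{survey} chooses each questionnaire $K_i$ as a function of $R_1,\dots,R_{i-1}$ and the researcher's random numbers. It is \emph{non-adaptive} if it uses only the random numbers. Until Section 4 we maintain the counterpart of Imai's (2011) No Liars and No Design Effects assumptions.

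\begin{assumption}[No Liars]
Given the past and the class of subject $i$, the record $R_i$ is drawn from the corresponding component of $K_i$.
\end{assumption}

We next measure what a questionnaire reveals. The record has distribution $P=a\Kn+b\Kw+c\Kc$, and we discard records of probability zero. Let $\cC$ be the set of \emph{confessions}, the records that only a confessor can produce. Write $S=1\{R\in\cC\}$ and $s=\Pr[S=1]=c\Kc(\cC)\le c$. Define
\[ \pi(r)=\Pr[X=1\mid R=r],\qquad \bar\pi=\Pr[X=1\mid S=0]=\frac{\mu-s}{1-s}\in[b,\mu]. \]
The \emph{exposure} of $K$ is $\max_{r\notin\cC}|\pi(r)-\bar\pi|$. Its \emph{leakage} is the mutual information between $X$ and $R$ given $S$,
\[ \ell(K)=\sum_{r\notin\cC}P(r)\,\kl(\pi(r),\bar\pi), \]
where $\kl$ is the Kullback--Leibler divergence between Bernoulli distributions and logarithms are natural. The leakage of a survey is $L_n(\theta)=\sum_{i=1}^n\E[\ell(K_i)]$.

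By the chain rule, $L_n$ is the mutual information between $(X_1,\dots,X_n)$ and the complete data, less the part conveyed by whether each subject confessed. It is computed for an observer who knows $\theta$. The direct question has zero leakage: confessors choose to be known, and a denial can only lower suspicion.

Let $F(r)=P(r)-(1-s)\Kn(r)$ for $r\notin\cC$, and $F(r)=0$ for $r\in\cC$. Since $1-\pi(r)=a\Kn(r)/P(r)$ and $1-\bar\pi=a/(1-s)$,
\begin{equation}\label{post}
\pi(r)-\bar\pi=(1-\bar\pi)\,\frac{F(r)}{P(r)}\qquad (r\notin\cC).
\end{equation}

Call a questionnaire \emph{conventional} if $\Kc=(1-\Kc(\cC))\Kw$ outside $\cC$, so that all carriers who do not confess answer alike. Call a survey conventional if it uses only such questionnaires. Every questionnaire that records the direct answer is conventional, including that of Aronow et al. So is randomized response applied to $X$. So is a list experiment without a direct question, whenever the control items have the same distribution among confessors and withholders.

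The \emph{balance question} with parameters $q\in(0,1)$ and $\varepsilon\in(0,1]$ is not conventional. A non-carrier reports a private Bernoulli$(q)$ draw. A carrier reports $Y$ with probability $\varepsilon$, and a private Bernoulli$(q)$ draw otherwise. The record is this one bit. Appendix A gives a wording.

\begin{lemma}\label{id}
Under Assumptions 1--4, the answer to the balance question satisfies
\begin{equation}\label{bal}
\Pr[R=1]=q+\varepsilon\mu(p-q).
\end{equation}
There is exactly one value $q^*$ at which $\Pr[R=1]=q$. At that value $R$ is independent of $X$, and $\mu=\E[Y]/q^*$.
\end{lemma}

\begin{proof}
We have $\Pr[R=1\mid X=0]=q$ and $\Pr[R=1\mid X=1]=q+\varepsilon(p-q)$. Averaging gives \eqref{bal}, so $q^*=p$. The two conditional probabilities then agree, and $\E[Y]=\mu p$.
\end{proof}

\section{Estimation, Inference and Efficiency}

In this section we define the balance design, derive its properties, and show that they cannot be improved.

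The first subjects face a poorly tuned spinner, and we protect them by starting with a small $\varepsilon$. Put $\eta=(\log n)/\sqrt n$, $A_0=1$, and
\[ \varepsilon_k^2=\min\{1,\eta^2A_{k-1}\},\qquad A_k=A_{k-1}+\varepsilon_k^2 . \]
Let $k_0$ be the first $k$ with $\eta^2A_k\ge1$. Since $A_k=(1+\eta^2)^k$ for $k\le k_0$, we have $k_0\sim n/\log n$, and $\varepsilon_k=1$ for $k>k_0$. Let
\[ f(c,p)=\frac{\sqrt{p(1-p)}}{\sqrt{p(1-p)}+\sqrt{c(1-c)}} . \]
The design has a gain $g\ge1$, which equals 1 in this section. It is defined for all $n$ above a threshold $n_0(\delta)$.

\begin{enumerate}
\item Ask $k_0$ subjects the direct question. Let $\tilde c$ be the mean answer, clipped to $[\delta^2,1-\delta]$.
\item Set $u_1=2$. For $k=1,\dots,m$, ask a new subject the balance question with parameters $q_k=1/u_k$ and $\varepsilon_k$. Writing $R_k$ for the answer, set
\begin{equation}\label{update}
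u_{k+1}=u_k-\frac{g\,\varepsilon_k}{\tilde c\,A_k}\,(u_kR_k-1),\qquad\text{clipped to }\Big[\frac1{1-\delta},\frac1\delta\Big].
\end{equation}
The length $m=\lceil nf(\tilde c,q_{k_0+1})\rceil$ of this step is fixed after its first $k_0$ interviews.
\item Ask the remaining $n-m-k_0$ subjects the direct question, and let $\hat c$ be the mean answer.
\end{enumerate}
The estimators are
\[ \hat p=q_{m+1},\qquad \hat\mu=\hat c/\hat p,\qquad
\hat V=\left(\sqrt{\hat c(1-\hat c)}+\sqrt{\hat p(1-\hat p)}\right)^2\big/\hat p^2 . \]

\begin{prop}\label{upper}
Under Assumptions 1--4, the balance design with $g=1$ has the following properties, uniformly on compact subsets of $\Theta$.
\begin{enumerate}
\item[(a)] $\sqrt{n}(\hat\mu-\mu)\to\N(0,V)$ in distribution and $n\E[(\hat\mu-\mu)^2]\to V$, with $V$ as in \eqref{V}. The interval $\hat\mu\pm z_{1-\alpha/2}(\hat V/n)^{1/2}$ has coverage tending to $1-\alpha$.
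\item[(b)] $L_n\le(\Lambda+o(1))\log n$.
\item[(c)] With probability at least $1-C/n$, the exposure of every subject is at most $C(\log n)^{3/2}/\sqrt n$, where $C$ depends only on $\delta$.
\end{enumerate}
\end{prop}

\noindent All propositions are proved in Appendix B. As $p\to1$, $V$ tends to $\mu(1-\mu)$, the variance of a direct question that everyone answers truthfully.

For the lower bounds, fix $\theta\in\Theta$ and any neighborhood $U\subset\Theta$ of $\theta$. For an arbitrary survey and an arbitrary estimator $\tilde\mu$, write
\[ M_U=\sup_{U}\E[(\tilde\mu-\mu)^2],\qquad L_U=\sup_U L_n . \]

\begin{prop}\label{varlower}
Under Assumptions 1--4, every sequence of surveys with $L_n=o(n)$ at each point of $U$, and every sequence of estimators, satisfy
\[ \liminf_{n\to\infty}\,nM_U\ge V(\theta). \]
\end{prop}

\begin{prop}\label{leaklower}
Under Assumptions 1--4, for each $\omega\in(0,1)$ there is a constant $C=C(\theta,U,\omega)$ such that, for every $n$, every survey and every estimator:
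\begin{enumerate}
\item[(a)] $L_U\ge(1-\omega)\Lambda(\theta)\log(1/M_U)-C$;
\item[(b)] if the survey is conventional or non-adaptive, then $L_U\ge 1/(CM_U)-C$.
\end{enumerate}
\end{prop}

Since $U$ may be arbitrarily small, the balance design is locally minimax for variance and for leakage at once. Proposition \ref{leaklower}(b) shows that both of its unusual features are needed. If the researcher opens every card, or fixes the questionnaires in advance, the leakage required for mean squared error $M$ rises from order $\log(1/M)$ to order $1/M$.

\section{Misreporting}

We now drop Assumption 4. Some restriction must replace it, since no survey can detect a withholder who imitates a non-carrier in every circumstance. The premise of indirect questioning is that people lie less when less is at stake, and we assume a quantitative version of that premise.

\subsection{Limited Lying}

Let
\[ d(K)=\frac12\sum_r|F(r)|. \]
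By \eqref{post}, $d(K)=\E[|\pi(R)-\bar\pi|;S=0]/(2(1-\bar\pi))$, so it measures how much the answers move the interviewer's suspicion. It is also the smallest share of subjects who would have to change their answers for the records outside $\cC$ to look as if they all came from non-carriers.

\begin{assumption}[Limited Lying]
For some $\lambda\in[0,1]$ and every $i$, given the past, the actual record of subject $i$ differs from the record prescribed by Assumption 4 with probability at most $\lambda\,d(K_i)$.
\end{assumption}

\noindent The case $\lambda=0$ is No Liars, and $\lambda<1$ says that there are too few liars to erase the signal. Liars may belong to any class and lie in any direction, and their behavior may change over the course of the survey. Withholding on the direct question is already part of $Y_i$ and is not restricted by this assumption.

For the balance question, the assumption follows from a simple model of incentives, however cheap lying may be.

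\begin{lemma}\label{equil}
Consider a balance question with $q\in[\delta,1-\delta]$. Suppose that non-carriers comply, and that a carrier disobeys only if doing so lowers the interviewer's posterior probability that $X=1$ by at least her cost of lying. The posterior is computed from actual behavior. If $\Pr[\text{cost}\le x\mid X=1]\le\rho x$ for all $x\ge0$ and some $\rho<\infty$, then Assumption 5 holds for this question with $\lambda=\rho/(\rho+2\delta)<1$.
\end{lemma}

\begin{proof}
Let $z_0=q+\varepsilon(p-q)$ and $z$ be the prescribed and actual probabilities that a carrier says ``Yes.'' If $z>q$, then ``Yes'' is the more suspicious answer and all lies go toward ``No,'' so $q<z\le z_0$. The case $z<q$ is symmetric, and if $z=q$ nobody lies. Thus $z$ is between $q$ and $z_0$, and a share $|z_0-z|$ of carriers lie.

The actual share $y$ of ``Yes'' answers is in $[\delta,1-\delta]$. The two posteriors therefore differ by $\mu(1-\mu)|z-q|/(y(1-y))\le|z-q|/(2\delta)$. Hence $|z_0-z|\le\rho|z-q|/(2\delta)$, which rearranges to $|z_0-z|\le\lambda|z_0-q|$. Multiply by $\mu$ and note that $d(K)=\mu|z_0-q|$.
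\end{proof}

\subsection{Estimation Under Limited Lying}

Limited lying multiplies the term $\varepsilon\mu(p-q)$ in \eqref{bal} by an unknown factor in $[1-\lambda,1+\lambda]$. A conventional estimator reads prevalence from the size of such a term, and is biased. The balance design uses only the point at which the term vanishes, and that point does not move.

\begin{prop}\label{lying}
Suppose that Assumptions 1--3 and 5 hold. Let $M$ denote the supremum of the mean squared error over $\Theta$ and over all behavior allowed by Assumption 5. There is a constant $C$, depending only on $\delta$, such that:
\begin{enumerate}
\item[(a)] the balance design with $1/(1-\lambda)\le g\le\sqrt n$ has $M\le Cg^2/n$;
\item[(b)] every survey and estimator have $M\ge C^{-1}\min\{1,\,1/((1-\lambda)^2n)\}$;
\item[(c)] every conventional survey and estimator have $M\ge\lambda^2/C$, for every $n$.
\end{enumerate}
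\end{prop}

\noindent Taking $g=1/(1-\lambda)$, or a constant estimator when this exceeds $\sqrt n$, shows that the bound in (b) is the minimax rate. Prevalence can be estimated at the root-$n$ rate for every $\lambda<1$, and cannot be estimated consistently at $\lambda=1$. Conventional surveys fail as soon as $\lambda>0$. A researcher who does not know $\lambda$ can let $g$ grow slowly with $n$ and lose only the factor $g^2$.

\section{Application}

The balance design has not been fielded, but \eqref{V} can be evaluated at existing estimates. The two main studies of Aronow et al.\ include questions about Muslim teachers and Spanish-speaking neighbors. We take their direct estimate as $c$ and their combined estimate as $\mu$. We omit the Spanish-speaking item in Study A, where the combined estimate is below the direct one.

\begin{table}[h]
\centering
\caption{Reported Standard Errors and the Asymptotic Standard Error of the Balance Design}
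\medskip
\begin{tabular}{lccccccc}
\toprule
 & & & & & \multicolumn{3}{c}{Standard Error}\\
\cmidrule(l){6-8}
 & $n$ & $c$ & $\mu$ & $p$ & List & Combined & $\sqrt{V/n}$\\
\midrule
Muslim Teachers (A) & 500 & 0.110 & 0.187 & 0.59 & 0.081 & 0.074 & 0.061\\
Muslim Teachers (B) & 514 & 0.103 & 0.123 & 0.84 & 0.083 & 0.074 & 0.035\\
Spanish-speaking (B) & 514 & 0.113 & 0.149 & 0.76 & 0.083 & 0.076 & 0.043\\
\bottomrule
\end{tabular}
\end{table}

At these values, the design with vanishing exposure also has the smallest standard error. The comparison is only illustrative, since the last column is asymptotic and the values of $p$ are noisy. It also depends on confession being common. With $\mu=0.187$, $p=0.2$ and $n=500$, the last column would read 0.132.

\section{Discussion}

Confessors can do more for a survey than report on themselves. Their answers offset those of withholders, so that carriers as a group look like everyone else, and the setting at which this happens reveals how many withholders there are. The benefit is lost once a subject's direct answer is recorded. The direct question should therefore be put to everyone but read for only a fraction $1-f$ of the sample.

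Three limitations should be kept in mind. First, the protection is a statement about posterior beliefs and is not differential privacy. An observer who knew that a subject would never confess could learn from that subject's answer. If the researcher observes covariates that predict confession, the spinner should be tuned separately within strata. Second, Assumption 5 says that people follow the instructions when nothing is at stake. It does not cover confusion or inattention, and whether subjects perceive the protection that they have is an empirical question. Third, the design needs $p>0$ and exposes those who choose to confess. It is unsuitable where a confession could put a respondent in danger.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

An, Y., and P. Liu. 2020. ``Eliciting Information from Sensitive Survey Questions.'' arXiv:2009.01430.

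Aronow, P. M., A. Coppock, F. W. Crawford, and D. P. Green. 2015. ``Combining List Experiment and Direct Question Estimates of Sensitive Behavior Prevalence.'' \emph{Journal of Survey Statistics and Methodology} 3. Estimates are quoted from arXiv:1312.1268.

Avent, B., Y. Dubey, and A. Korolova. 2020. ``The Power of the Hybrid Model for Mean Estimation.'' \emph{Proceedings on Privacy Enhancing Technologies}.

Blair, G., A. Coppock, and M. Moor. 2020. ``When to Worry about Sensitivity Bias.'' \emph{American Political Science Review} 114.

Blair, G., and K. Imai. 2012. ``Statistical Analysis of List Experiments.'' \emph{Political Analysis} 20.

Blume, A., E. K. Lai, and W. Lim. 2019. ``Eliciting Private Information with Noise: The Case of Randomized Response.'' \emph{Games and Economic Behavior} 113.

Calmon, F. P., A. Makhdoumi, and M. M\'edard. 2015. ``Fundamental Limits of Perfect Privacy.'' \emph{IEEE International Symposium on Information Theory}.

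Clark, S. J., and R. A. Desharnais. 1998. ``Honest Answers to Embarrassing Questions.'' \emph{Psychological Methods} 3.

Duchi, J. C., M. I. Jordan, and M. J. Wainwright. 2018. ``Minimax Optimal Procedures for Locally Private Estimation.'' \emph{Journal of the American Statistical Association} 113.

Eady, G. 2017. ``The Statistical Analysis of Misreporting on Sensitive Survey Questions.'' \emph{Political Analysis} 25.

Gill, R. D., and B. Y. Levit. 1995. ``Applications of the van Trees Inequality.'' \emph{Bernoulli} 1.

Gupta, S., B. Gupta, and S. Singh. 2002. ``Estimation of Sensitivity Level of Personal Interview Survey Questions.'' \emph{Journal of Statistical Planning and Inference} 100.

Imai, K. 2011. ``Multivariate Regression Analysis for the Item Count Technique.'' \emph{Journal of the American Statistical Association} 106.

Keskin, N. B., and A. Zeevi. 2014. ``Dynamic Pricing with an Unknown Demand Model.'' \emph{Operations Research} 62.

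Lai, T. L., and H. Robbins. 1979. ``Adaptive Design and Stochastic Approximation.'' \emph{Annals of Statistics} 7.

Lanke, J. 1976. ``On the Degree of Protection in Randomized Interviews.'' \emph{International Statistical Review} 44.

Leysieffer, F. W., and S. L. Warner. 1976. ``Respondent Jeopardy and Optimal Designs in Randomized Response Models.'' \emph{Journal of the American Statistical Association} 71.

Li, Y. 2019. ``Relaxing the No Liars Assumption in List Experiment Analyses.'' \emph{Political Analysis} 27.

Ljungqvist, L. 1993. ``A Unified Approach to Measures of Privacy in Randomized Response Models.'' \emph{Journal of the American Statistical Association} 88.

Mangat, N. S. 1994. ``An Improved Randomized Response Strategy.'' \emph{Journal of the Royal Statistical Society, Series B} 56.

Miller, J. D. 1984. \emph{A New Survey Technique for Studying Deviant Behavior}. Ph.D. thesis, George Washington University.

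Robbins, H., and S. Monro. 1951. ``A Stochastic Approximation Method.'' \emph{Annals of Mathematical Statistics} 22.

Steinberger, L. 2024. ``Efficiency in Local Differential Privacy.'' \emph{Annals of Statistics} 52.

Strack, P., and K. H. Yang. 2024. ``Privacy-Preserving Signals.'' \emph{Econometrica} 92.

van den Hout, A., U. B\"ockenholt, and P. G. M. van der Heijden. 2010. ``Estimating the Prevalence of Sensitive Behaviour and Cheating with a Dual Design for Direct Questioning and Randomized Response.'' \emph{Journal of the Royal Statistical Society, Series C} 59.

Warner, S. L. 1965. ``Randomized Response: A Survey Technique for Eliminating Evasive Answer Bias.'' \emph{Journal of the American Statistical Association} 60.

\endgroup

\section*{Appendix A: Survey Text}

\emph{All subjects.} ``Have you ever accepted money for your vote? Write Yes or No on this card and seal it. You may be asked to hand it to me.''

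\medskip\noindent\emph{Direct question.} ``Please hand me the card.''

\medskip\noindent\emph{Balance question.} ``Keep the card. It will never be opened. Spin the spinner where I cannot see it. If you have never accepted money for your vote, tell me the word on the spinner. If you have, tell me the word you wrote on the card, whatever it was.''

\medskip\noindent The spinner shows ``Yes'' with probability $q$. When $\varepsilon<1$, a fraction $1-\varepsilon$ of each sector is starred, and any subject who lands on a star reports the spinner.

\section*{Appendix B: Proofs}

Unless stated otherwise, $C$ depends only on $\delta$ and may change from line to line.

\subsection*{The Tuning Error}

In this subsection we assume only Assumptions 1--3 and 5, with $1/(1-\lambda)\le g\le\sqrt n$ and $n\ge n_0(\delta)$. This includes the case $\lambda=0$, $g=1$. Because of the clipping, $f(\tilde c,q_{k_0+1})$ is bounded away from 0 and 1. Hence $A_m\ge m-k_0\ge n/C$ and $n-m-k_0\ge n/C$.

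Continue the recursion \eqref{update} from $k=m+1$ to $k=n$ with imaginary compliant subjects. Let $\cF_k$ be generated by Step 1 and $R_1,\dots,R_k$. Define
\[ e_k=u_k-1/p,\qquad x_k=\sqrt{A_{k-1}}\,e_k,\qquad w_k=\varepsilon_k^2/A_k\le\eta^2 . \]
Comparison with integrals, together with $A_k\le2A_{k-1}$, gives
\begin{equation}\label{sums}
\sum_{k\le n}w_k\le\log A_n\le\log(n+1),\qquad \sum_{k\le n}w_kA_{k-1}^{-1/2}\le C .
\end{equation}
Let $G$ be the event $|c/\tilde c-1|\le n^{-1/4}$. By Hoeffding's inequality, $\Pr[G^c]\le2\exp(-2\delta^4k_0/\sqrt n)$, which decays faster than any power of $n$.

\begin{lemma}\label{tail}
Let $B=g/\delta^3$ and $Z_k=\exp(x_k^2/(16B^2))$. Then $\E[Z_k;G]\le2$ for all $k\le n+1$, and $\E[Z_{m+1};G]\le4$.
\end{lemma}

\begin{proof}
For the $k$th balance question, $d(K)=\varepsilon_k\mu|p-q_k|$. So Assumption 5 gives
\[ \E[R_k\mid\cF_{k-1}]=q_k+\gamma_k\varepsilon_k\mu(p-q_k) \]
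for an $\cF_{k-1}$-measurable $\gamma_k\in[1-\lambda,1+\lambda]$. Equivalently, $\E[u_kR_k-1\mid\cF_{k-1}]=\gamma_k\varepsilon_kce_k$. Put
\[ \kappa_k=\frac{g\gamma_kc}{\tilde c},\qquad
\xi_k=\frac{gu_k}{\tilde c}\big(R_k-\E[R_k\mid\cF_{k-1}]\big),\qquad
\beta_k=\frac{1-\kappa_kw_k}{\sqrt{1-w_k}} . \]
The $\xi_k$ are martingale differences bounded by $B$. Clipping cannot increase the distance to $1/p$, and $A_{k-1}/A_k=1-w_k$. Therefore
\begin{equation}\label{rec}
|x_{k+1}|\le|\beta_kx_k-\sqrt{w_k}\,\xi_k| .
\end{equation}
On $G$ we have $\kappa_k\ge3/4$ and $\kappa_kw_k\le3\sqrt n\,\eta^2\le1$. Since $w_k\le4/5$, it follows that $\beta_k^2\le(1-3w_k/4)^2/(1-w_k)\le1-w_k/4$.

Let $t=1/(16B^2)$. Square \eqref{rec} and apply Hoeffding's lemma to the cross term. On $G$,
\begin{align*}
\E[Z_{k+1}\mid\cF_{k-1}]
&\le\exp\big\{t(1-w_k/4)x_k^2+2t^2B^2w_kx_k^2+tB^2w_k\big\}\\
&=Z_k^{1-w_k/8}\exp(w_k/16)\;\le\;(1-w_k/8)Z_k+2(w_k/8),
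\end{align*}
where the last step is the weighted inequality of arithmetic and geometric means. Iterating gives $\E[Z_{k+1}\mid\cF_j]\le\max\{Z_{j+1},2\}$ on $G$ for $j\le k$.

The first claim follows with $j=0$, because $|x_1|\le B$ and so $Z_1\le2$. The second follows with $j=k_0$, because $m$ is $\cF_{k_0}$-measurable.
\end{proof}

The direct question has $d(K)=0$. Given Steps 1 and 2, $\hat c$ is therefore a mean of at least $n/C$ independent Bernoulli$(c)$ variables. We also have
\begin{equation}\label{decomp}
\hat\mu-\mu=(\hat c-c)u_{m+1}+c\,e_{m+1}.
\end{equation}
Lemma \ref{tail}, the bound $A_m\ge n/C$ and the boundedness of $\hat\mu$ on $G^c$ now yield
\begin{equation}\label{fourth}
\E[(\hat\mu-\mu)^4]\le Cg^4/n^2 .
\end{equation}

\subsection*{Proof of Proposition \ref{upper}}

\begin{proof}
Here $g=\gamma_k=1$, so $\kappa_k=\kappa=c/\tilde c$. For uniformity it suffices to let $\theta$ vary along a sequence converging in $\Theta$, and the argument applies to any such sequence.

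\emph{Part (c).} By Lemma \ref{tail} and a union bound, with probability at least $1-C/n$ the event $G$ holds and
\begin{equation}\label{max}
\max_{k\le n+1}|x_k|\le C\sqrt{\log n}.
\end{equation}
By \eqref{post}, the exposure of the $k$th balance question is at most $\varepsilon_k|p-q_k|/\delta$. Since $|p-q_k|=pq_k|e_k|$ and $\varepsilon_k\le\eta\sqrt{A_{k-1}}$, this is at most $\eta|x_k|/\delta$. The direct question has zero exposure.

\emph{Part (a).} For $k>k_0$ we have $A_{k-1}\ge\eta^{-2}$. On the event \eqref{max}, $|e_k|\le C\eta\sqrt{\log n}\to0$ for all such $k$, and the steps in \eqref{update} are at most $C\eta^2$. So for large $n$ no clipping occurs after $k_0$, and
\[ A_ke_{k+1}=A_{k-1}e_k+(1-\kappa)e_k-\xi_k . \]
Summing gives
\[ A_me_{m+1}=A_{k_0}e_{k_0+1}+(1-\kappa)\sum_{k=k_0+1}^me_k-\sum_{k=k_0+1}^m\xi_k . \]
By Lemma \ref{tail}, the first term on the right is $O_P(1/\eta)$ and the second is $O_P(n^{-1/4}\sqrt n)$. Both are $o_P(\sqrt n)$.

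Write $\sigma^2=(1-p)/(pc^2)$. The probability that $R_k=1$ lies between $q_k$ and $p$, so on $G$
\begin{equation}\label{cv}
\big|\E[\xi_k^2\mid\cF_{k-1}]-\sigma^2\big|\le C(n^{-1/4}+|e_k|)\qquad(1\le k\le n).
\end{equation}
Since $\tilde c$ and $q_{k_0+1}$ are consistent, $m/n$ and $A_m/n$ tend to $f=f(c,p)$ in probability. The martingale central limit theorem, applied to the bounded differences $\xi_k1\{k_0<k\le m\}$, gives $\sqrt n\,e_{m+1}\to\N(0,\sigma^2/f)$.

Conditionally on Steps 1 and 2, $\sqrt n(\hat c-c)\to\N(0,c(1-c)/(1-f))$. By \eqref{decomp}, $\sqrt n(\hat\mu-\mu)$ is asymptotically normal with mean zero and variance
\[ \frac1{p^2}\left[\frac{c(1-c)}{1-f}+\frac{p(1-p)}{f}\right]=V . \]
The second moment converges by \eqref{fourth}. Coverage follows because $\hat V$ is consistent.

\emph{Part (b).} Let $y_k=\E[x_k^2;G]$. On $G$ we have $\beta_k^2\le1-(1-o(1))w_k$, uniformly in $k$. By \eqref{rec}, \eqref{cv} and Lemma \ref{tail},
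\[ y_{k+1}\le y_k-(1-o(1))w_ky_k+w_k\big(\sigma^2+o(1)+CA_{k-1}^{-1/2}\big). \]
Summing and using \eqref{sums} gives $\sum_{k\le n}w_ky_k\le(\sigma^2+o(1))\log n$.

The leakage $\ell_k$ of the $k$th balance question is the entropy of $R_k$ minus its entropy given $X$. The binary entropy has second derivative $-1/(z(1-z))$ at $z$. So for some $z$ between $q_k$ and $p$,
\[ \ell_k\le\frac{\mu(1-\mu)\varepsilon_k^2(p-q_k)^2}{2z(1-z)}
\le\varepsilon_k^2e_k^2\left[\frac{\mu(1-\mu)p^3}{2(1-p)}+C|e_k|\right]. \]
Now $\varepsilon_k^2e_k^2\le(1+\eta^2)w_kx_k^2$. By Lemma \ref{tail} and \eqref{sums}, the terms in $|e_k|^3$ contribute $O(1)$ in total. The event $G^c$ contributes at most $n\Pr[G^c]\log2=o(1)$, and Steps 1 and 3 contribute nothing. Hence
\[ L_n\le\left[\frac{\mu(1-\mu)p^3}{2(1-p)}\cdot\frac{1-p}{\mu^2p^3}+o(1)\right]\log n=(\Lambda+o(1))\log n .\qedhere \]
\end{proof}

\subsection*{The van Trees Inequality}

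Consider a smooth curve in $U$, parametrized by $\mu$ in a compact interval $I$. Let $\cI_\mu(K)$ be the Fisher information about $\mu$ in one record. Given the researcher's random numbers, a survey has finitely many possible outcomes, whose probabilities are positive and smooth in $\mu$. The scores of successive records are martingale differences. So the information in the whole survey is $\E_\mu\sum_i\cI_\mu(K_i)$.

Let $\psi$ be a smooth density on $I$ that vanishes at the endpoints and has $J=\int(\psi')^2/\psi<\infty$. The van Trees inequality (Gill and Levit 1995) states that every estimator satisfies
\begin{equation}\label{vt}
\int\E_\mu[(\tilde\mu-\mu)^2]\,\psi(\mu)\,d\mu\ge\left(\int\E_\mu\Big[\sum_i\cI_\mu(K_i)\Big]\psi(\mu)\,d\mu+J\right)^{-1}.
\end{equation}

\subsection*{Proof of Proposition \ref{varlower}}

\begin{proof}
We choose a curve along which no questionnaire with small leakage is very informative. Put $v=\sqrt{b(1-c)}$, and let the curve through $\theta$ solve $dc/d\mu=cv/(v\mu+b)$, where $b=\mu-c$. Along it, the logarithmic derivative of the share of a subject's class is $T/(v\mu+b)$. Here $T$ equals $v$ for confessors, $v+1$ for withholders, and $T_0=-(v\mu+b)/a$ for non-carriers. Thus $\E[T]=0$ and
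\[ (v\mu+b)^2\,\cI_\mu(K)=\E\big[\E[T\mid R]^2\big]. \]

Let $\phi(r)$ be the posterior probability that the subject is a withholder. Its mean given $S=0$ is $\bar\phi=b/(1-s)$. Write $\|x\|^2=\sum_{r\notin\cC}P(r)x(r)^2$. On $\cC$ we have $\E[T\mid R]=v$, and hence $\E[T\mid S=0]=-sv/(1-s)$. Off $\cC$ we have $\E[T\mid R]=T_0+(v-T_0)\pi+\phi$. Therefore
\[ \E\big[\E[T\mid R]^2\big]=\frac{v^2s}{1-s}+\big\|(v-T_0)(\pi-\bar\pi)+\phi-\bar\phi\big\|^2
\le\frac{v^2s}{1-s}+\|\phi-\bar\phi\|^2+C\|\pi-\bar\pi\| . \]
Every withholder is a carrier, so $0\le\phi\le\pi$ and
\[ \|\phi-\bar\phi\|^2\le\sum_{r\notin\cC}P\phi\pi-\frac{b^2}{1-s}
\le b\bar\pi+\|\pi-\bar\pi\|-\frac{b^2}{1-s}=\frac{b(c-s)}{1-s}+\|\pi-\bar\pi\| . \]
By the choice of $v$, the confession rate $s$ cancels:
\[ \frac{v^2s+b(c-s)}{1-s}=bc . \]
Pinsker's inequality gives $\|\pi-\bar\pi\|^2\le\ell(K)/2$. Also $(v\mu+b)^2/(bc)=(\mu\sqrt{1-c}+\sqrt b)^2/c=V$. We conclude that every questionnaire satisfies
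\[ \cI_\mu(K)\le1/V+C\sqrt{\ell(K)} . \]

By the Cauchy--Schwarz inequality, the information in the survey is at most $n(1/V+C\sqrt{L_n/n})$. Since $L_n/n\le\log 2$ and $L_n/n\to0$ pointwise, \eqref{vt} and bounded convergence give $\liminf nM_U\ge(\int\psi/V)^{-1}$. Shrinking $I$ to a point completes the proof.
\end{proof}

\subsection*{Proof of Proposition \ref{leaklower}}

\begin{proof}
Let $\mu_0$ be the prevalence at $\theta$ and write $\Lambda_0=\Lambda(\theta)$. Hold $c$ fixed and let $\mu$ vary in an interval $I$ centered at $\mu_0$. In this proof $o(1)$ denotes a quantity that tends to zero with the length of $I$, uniformly over $\mu\in I$ and over questionnaires. Constants may depend on $I$.

For a given $K$, $s$ does not depend on $\mu$. Both $P_\mu$ and $F_\mu$ are affine in $\mu$ with slope $\Delta=\Kw-\Kn$. We have $|\Delta|\le P_\mu/\min\{a,b\}$ and $P_\mu/P_{\mu_0}=1+o(1)$. In particular,
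\[ \cI_\mu(K)=\sum_r\frac{\Delta(r)^2}{P_\mu(r)}=(1+o(1))\,\cI_0(K),\qquad\text{where }\cI_0=\cI_{\mu_0}. \]

\emph{Step 1: each questionnaire implies a guess of $\mu$.} If $\Delta(r)\ne0$, let $z_r$ be the point of $I$ nearest to the root of the affine function $\mu\mapsto F_\mu(r)$. By \eqref{post}, for $\mu\in I$,
\[ |\pi(r)-\bar\pi|\ge D_r:=(1-\bar\pi)\frac{|\Delta(r)|}{P_\mu(r)}\,|\mu-z_r|, \]
and $D_r=o(1)$. The function $x\mapsto\kl(x,\bar\pi)$ is convex, has minimum zero at $\bar\pi$, and has second derivative $1/(x(1-x))$. Using $b\le\bar\pi\le\mu$, we obtain
\[ \kl(\pi(r),\bar\pi)\ge\frac{D_r^2}{2(\bar\pi(1-\bar\pi)+D_r)}
\ge(1-o(1))\Lambda_0\frac{\Delta(r)^2}{P_\mu(r)^2}(\mu-z_r)^2 . \]
Let $z(K)$ be the mean of the $z_r$ with weights $\Delta(r)^2/P_{\mu_0}(r)$, and set $z(K)=\mu_0$ if $\Delta=0$. This number does not depend on the true $\mu$. Multiplying by $P_\mu(r)$, summing, and applying Jensen's inequality gives
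\begin{equation}\label{guess}
\ell(K)\ge(1-o(1))\Lambda_0\,\cI_0(K)\,(\mu-z(K))^2 .
\end{equation}

\emph{Step 2: early guesses cannot be accurate.} For $t\ge0$, stop the survey just before the first interview $j$ for which $\sum_{i\le j}\cI_0(K_i)>t$, and set $\tilde\mu_t=z(K_j)$. If there is no such $j$, complete the survey and set $\tilde\mu_t=\tilde\mu$.

The questionnaire $K_j$ is chosen before interview $j$, so $\tilde\mu_t$ is an estimator in the stopped survey. That survey, padded with uninformative questionnaires, has information at most $(1+o(1))t$. Write $\E_\psi$ for expectation with $\mu$ drawn from $\psi$. By \eqref{vt},
\[ \E_\psi[(\tilde\mu_t-\mu)^2]\ge\frac{1-o(1)}{t+J}. \]
For each outcome of the survey, the values of $t$ at which we stop before interview $j$ form an interval of length $\cI_0(K_j)$. Hence, for any $t_*>0$,
\[ \int_0^{t_*}(\tilde\mu_t-\mu)^2\,dt\le\sum_{j=1}^n\cI_0(K_j)(z(K_j)-\mu)^2+t_*(\tilde\mu-\mu)^2 . \]
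Take $t_*=1/M_U$, apply $\E_\psi$, and use \eqref{guess}. For $I$ short enough,
\[ L_U\ge(1-\omega)\Lambda_0\log\Big(1+\frac1{JM_U}\Big)-\Lambda_0 , \]
which proves (a).

\emph{Step 3: conventional and non-adaptive surveys.} If $K$ is conventional, then
\begin{equation}\label{conv}
F_\mu=(\mu-s)\Delta .
\end{equation}
Pinsker's inequality and \eqref{post} then give $\ell(K)\ge2a^2b^2\,\cI_\mu(K)$. If instead the survey is non-adaptive, then $K_i$ is independent of $\mu$ under $\E_\psi$. In that case \eqref{guess} gives $\E_\psi[\ell(K_i)]\ge(1-o(1))\Lambda_0\,{\rm Var}_\psi(\mu)\,\E_\psi[\cI_0(K_i)]$.

In both cases the average information in the survey is at most $CL_U$. So \eqref{vt} yields $M_U\ge1/(CL_U+J)$, which proves (b).
\end{proof}

\subsection*{Proof of Proposition \ref{lying}}

\begin{proof}
Part (a) follows from \eqref{fourth}.

For the lower bounds, note that by maximal coupling Assumption 5 allows the actual record to have any distribution $Q$ with $\|Q-P\|_1\le\lambda\|F\|_1$. Fix $c=1/4$ and $\mu_0=1/2$. Choose $h_0\in(0,1/32]$, depending on $\delta$, so that every population with this $c$ and $|\mu-\mu_0|\le h_0$ lies in $\Theta$. Subscripts 0 and 1 refer to populations with prevalences $\mu_0$ and $\mu_1$, and $\Delta=\Kw-\Kn$ as before.

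\emph{Part (c).} Let $\mu_1=\mu_0-\lambda h_0$. By \eqref{conv} and $\mu_0-s\ge1/4$,
\[ \|P_1-P_0\|_1=\lambda h_0\|\Delta\|_1\le\lambda\|F_0\|_1 . \]
Population 0 can therefore answer every conventional questionnaire exactly as a compliant population 1 does. Any estimator has mean squared error at least $(\lambda h_0)^2/4$ in one of the two.

\emph{Part (b).} Let $\mu_1=\mu_0+h$ with $0<h\le h_0$. Both populations have $a,b\ge1/4$, so $|\Delta|\le4P_j$. Suppose that for every questionnaire we can find allowed distributions $Q_0$ and $Q_1$ with $\chi^2(Q_1,Q_0)\le1/(4n)$. By the chain rule, the Kullback--Leibler divergence between the two laws of the survey is then at most $1/4$. Their total variation distance is at most $1/2$, and Le Cam's two-point bound gives $M\ge h^2/16$.

If $\lambda<3/4$, take $Q_j=P_j$ and $h=h_0/\sqrt n$. Then $\chi^2\le16h^2\le1/(4n)$, which suffices.

If $\lambda\ge3/4$, put $\tau=2(1-\lambda)\le1/2$ and $h=h_0\min\{1,1/(\tau\sqrt n)\}$. The distribution $P^\circ=P_j-F_j$ is the same for both populations. Let $\mathcal B=\{r\notin\cC:P_1(r)>2\Kn(r)\}$. On $\mathcal B$ we have $F_1\ge P_1/2$, so $|\Delta|\le8F_1$. Off $\mathcal B$ we have $|\Delta|\le8\Kn$. Define
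\[ \Delta'=\Delta1_{\mathcal B^c}+\Delta(\mathcal B)\Kn,\qquad
Q_0=P^\circ+\tau F_0,\qquad Q_1=Q_0+\tau h\Delta' . \]
Then $\Delta'$ sums to zero, $|\Delta'|\le9\Kn$, and $\|\Delta'-\Delta\|_1\le16\|F_1\|_1$. Also $Q_0=(1-\tau)P^\circ+\tau P_0\ge\frac38\Kn$, so both $Q_j$ are probability distributions.

Both are allowed. We have $\|Q_0-P_0\|_1=(1-\tau)\|F_0\|_1\le\lambda\|F_0\|_1$, and
\[ \|Q_1-P_1\|_1=\|-(1-\tau)F_1+\tau h(\Delta'-\Delta)\|_1\le(1-\tau+16\tau h)\|F_1\|_1\le\lambda\|F_1\|_1 . \]
Finally, $\chi^2(Q_1,Q_0)\le216\,\tau^2h^2\le1/(4n)$. Hence $M\ge h^2/16$, which is the stated bound.
\end{proof}

\end{document}
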